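# A Sharp Convergence Threshold for the Nonlinear RAS Iteration in Elliptic Optimal Control Problems with $L^1$-Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear restricted additive Schwarz (RAS) iteration with small overlap for the $\varepsilon$-smoothed optimality system of a Poisson control problem with $L^2/L^1$-cost. Without the $L^1$-term, Schwarz iterations converge for every $L^2$-weight $\nu$. With this term they can fail, although the problem is strictly convex, and we locate the transition. First, for $s\times s$ square subdomains and $0\le\varepsilon<\varepsilon_*$, the critical weight is

$$\nu_*\sim\frac1{48\pi^2s^2}\left(\sqrt{\frac{1+\varepsilon_*}{1+\varepsilon}}-1\right)\quad(s\to\infty),\qquad \varepsilon_*=\Big(\frac\pi9+\frac7{6\sqrt3}\Big)^2-1\approx0.0458 .$$

Above it, RAS converges geometrically for all data and all initial guesses. In a range below it, there are desired states for which the solution is an unstable fixed point, whatever the damping. Second, smoothing with $\varepsilon>\varepsilon_*$ lowers the critical weight to $O(s^{-4})$, and sufficiently strong smoothing removes it. Third, no amount of smoothing gives convergence on all decompositions.

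## 1 Introduction

The subject of this paper is the classical overlapping Schwarz iteration for the optimal control problem

$$\text{minimize }\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\nu2\|u\|_{L^2}^2+\mu\|u\|_{L^1}\quad\text{s.t. } y\in H_0^1(\Omega),\ -\Delta y=f+u. \tag{1}$$

The $L^1$-term makes the optimal control sparse [2, 3]. Ciaramella, Kartmann and Müller [1] treat (1) and its semi-linear version by replacing the projection onto $[-1,1]$ in the optimality conditions with

$$P_\varepsilon(t)=\tfrac12\Big(\sqrt{(t+1)^2+\varepsilon}-\sqrt{(t-1)^2+\varepsilon}\Big).$$

The state and the adjoint state $y,p\in H_0^1(\Omega)$ then satisfy

$$-\Delta y=f-\nu^{-1}g(p),\qquad-\Delta p=y-y_d,\qquad g(t):=t+\mu P_\varepsilon(-t/\mu). \tag{2}$$

For $\varepsilon=0$ this is the exact optimality system. One step $\Phi$ of the nonlinear RAS iteration [4, 5] solves (2) on overlapping subdomains, with Dirichlet data for $y$ and $p$ from the previous iterate. The solver in [1] is RASPEN [5], that is, Newton's method for the fixed-point equation of $\Phi$. The convergence of the RAS iteration itself is not examined there. We ask: *does this iteration converge, and does the smoothing, which was introduced to help Newton's method, affect the answer?*

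For scalar equations, convergence follows from the maximum principle [6]. The closest results for control problems are those of Gong, Kwok and Tan [7] and of Ciaramella, Gong, Kwok and Tan [8]. They prove that, for $\mu=0$, the alternating Schwarz method converges uniformly in $\nu$ whenever it converges for the state equation. The reason is that the combination $e_y^2+\nu^{-1}e_p^2$ of the errors is subharmonic, which requires $g$ to be linear. For $L^1$-cost, a nonlinear preconditioner with Robin conditions is tested in [9], and a BDDC preconditioner for the Newton systems is constructed in [10]. For decompositions in time, local convergence with large overlap is proved in [11]. We know of no earlier convergence threshold or instability result for RAS applied to (2).

We show that, on uniform decompositions of $(0,1)^n$ with subdomain size $H$ and small overlap, the answer is decided by the sign of

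$$n\pi^2-m_\varepsilon H^2/\nu, \tag{3}$$

provided that $H$ is small compared with $\nu^{1/4}$. The constant $m_\varepsilon$ is explicit. It is positive exactly when the decomposition has cross points and $\varepsilon<\varepsilon_*$. A positive sign in (3) gives global convergence of the nonlinear iteration, also for $\varepsilon=0$ (Theorem 1). A negative sign gives instability for an adjoint state concentrated near the cross points (Theorem 2). Both theorems include explicit error terms.

The proofs compare RAS with the trapezoidal rule for an evolution equation whose time derivative acts only on the interfaces. In this evolution the errors in $y$ and $p$ oscillate, and (3) is the worst-case damping of the oscillation. We borrow two groups of tools. The multiplier of Popov [12], its discrete version [13] and the continuation argument of [14] come from absolute stability theory; see [15] for the use of that theory in optimization. Correctors and Bloch waves come from homogenization [16].

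Section 2 defines the iteration, and Section 3 identifies its limit for small overlap. Section 4 proves global convergence. Section 5 constructs the unstable examples and derives the critical weight. Section 6 states what remains open.

## 2 Notation, assumptions and preliminary results

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2$ inner products and norms. Spaces are complexified where needed, and inner products are linear in the first argument. We set $a_\pm=\max\{\pm a,0\}$ and denote the inverse Dirichlet Laplacian on $\Omega$ by $R_0$.

**Assumption 1.**

1. $\Omega=(0,1)^n$ with $n\in\{2,3\}$, $f,y_d\in L^2(\Omega)$, $\nu,\mu>0$ and $\varepsilon\ge0$.
2. Let $1\le d\le n$ and $s\ge2$ be integers, and let $H=1/s$. The hyperplanes $x_j=lH$ with $j\le d$ and $0<l<s$ cut $\Omega$ into $s^d$ open boxes $\widetilde\Omega_i$. We denote by $\Gamma$ the points of $\Omega$ on at least one of these hyperplanes, and by $\Sigma$ those on at least two.
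3. $\Omega_i$ consists of the points of $\Omega$ at $\ell^\infty$-distance less than $\delta$ from $\widetilde\Omega_i$, where $0<\delta<H/2$.

The derivative $P_\varepsilon'$ is nonnegative, takes its maximum $(1+\varepsilon)^{-1/2}$ at $0$, and vanishes at infinity [1]. Hence $g'(0)=c_\varepsilon:=1-(1+\varepsilon)^{-1/2}$, $g'(\pm\infty)=1$, and

$$c_\varepsilon\le\frac{g(t)-g(t')}{t-t'}\le1\qquad(t\ne t'). \tag{4}$$

Let $B$ be bounded and self-adjoint on a Hilbert space, $N$ monotone and Lipschitz, and $\gamma\ge0$. Then

$$p+\gamma B^2N(p)=r\quad\text{has exactly one solution.} \tag{5}$$

Indeed, with $v=-\gamma BN(p)$ it is equivalent to the strongly monotone equation $v+\gamma BN(r+Bv)=0$. In particular, (2) has a unique solution $\bar{\mathbf x}=(\bar y,\bar p)$, and the subdomain problems are well posed.

Let $X=\prod_iL^2(\Omega_i)$. Let $Z=\prod_iC(\overline{\widetilde\Omega_i})$ with the maximum norm, viewed as a space of piecewise continuous functions on $\Omega$. We use three operators that preserve nonnegativity.

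- $G:X\to X$ is the inverse Dirichlet Laplacian on each $\Omega_i$.
- $E:Z\to X$ maps $v$ to the bounded harmonic functions on the $\Omega_i$ with boundary values $v$ on $\partial\Omega_i\cap\Omega$ and $0$ on $\partial\Omega_i\cap\partial\Omega$.
- $J:X\to L^2(\Omega)$ is given by $Jw=w_i$ on $\widetilde\Omega_i$. It satisfies $JJ^*=I$.

By $H^2$-regularity on boxes, $JG:X\to Z$ is compact. By interior estimates and odd reflection at $\partial\Omega$, so is $T:=JE:Z\to Z$.

Put $\mathcal N(p)=g(\bar p+p)-g(\bar p)$. By (4), $\mathcal N(p)^2\le\mathcal N(p)p$ pointwise. In terms of errors, the RAS map $\Phi:Z^2\to Z^2$ is

$$\Phi\big(\bar{\mathbf x}+(a,b)\big)=\bar{\mathbf x}+(Jy,Jp),\qquad y=Ea-\nu^{-1}G\mathcal N(p),\quad p=Eb+Gy. \tag{6}$$

We call RAS *globally convergent* if there are $C$ and $\alpha<1$ such that

$$\|\Phi^k(\mathbf x)-\bar{\mathbf x}\|_\infty\le C\alpha^k\|\mathbf x-\bar{\mathbf x}\|_\infty\qquad\text{for all }\mathbf x\in Z^2,\ k\ge0.$$

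We call $\bar{\mathbf x}$ *unstable* if there are initial guesses arbitrarily close to $\bar{\mathbf x}$ whose iterates leave a fixed neighborhood of $\bar{\mathbf x}$.

**Lemma 1** (The scalar iteration). *The spectral radius of $T$ is less than one. Thus $\mathcal G_z:=\sum_{k\ge0}z^{-k}(EJ)^kG$ converges for $|z|\ge1$, and $w=\mathcal G_zh$ is the unique solution of $w=z^{-1}EJw+Gh$. Moreover,*

$$|w_i(x)|\le C\|h\|\operatorname{dist}(x,\partial\Omega)^{1/2}, \tag{7}$$

*with $C$ independent of $z$ and $\delta$.*

*Proof.* For $b=1+R_01$ we have $b-Tb=(1-T1)+JG1$. Both terms are nonnegative. The first equals one on $\partial\Omega$, and the second is positive at all other points of each closed box. Hence $Tb\le\alpha b$ for some $\alpha<1$, which proves the first claim.

Let $h_*=\sum_i|h_i|$, with $h_i$ extended by zero, and let $W=R_0h_*\ge0$. Iterating the identity $W=EW+Gh_*$ gives $|w_i|\le W$. Now (7) follows from $H^2(\Omega)\subset C^{0,1/2}(\overline\Omega)$. ∎

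**Lemma 2** (Linearized instability). *Suppose that $\{|\bar p|=\mu\}$ is a null set, and let $c=g'(\bar p)$. Then $\Phi$ is Fréchet differentiable at $\bar{\mathbf x}$. If $I+\nu^{-1}\mathcal G_z^2c$ is not invertible for some $z$ with $\operatorname{Re}z>1$, then $z$ is an eigenvalue of $\Phi'(\bar{\mathbf x})$, and $\bar{\mathbf x}$ is unstable for every damped map $(1-\theta)I+\theta\Phi$ with $0<\theta\le1$.*

*Proof.* By (6), $p+\nu^{-1}G^2\mathcal N(p)=Eb+GEa$. Testing with $\mathcal N(p)$ bounds $\|\mathcal N(p)\|$, and then $\|p\|_\infty$, by $C\|(a,b)\|_\infty$. Dominated convergence gives $\|\mathcal N(p)-cp\|=o(\|p\|_\infty)$, and $I+\nu^{-1}G^2c$ is invertible by (5). So $\Phi'(\bar{\mathbf x})$ exists, is compact, and is obtained from (6) by replacing $\mathcal N(p)$ with $cp$.

Since $\mathcal G_z$ is compact, there is $p\neq0$ with $p=\mathcal G_zy$, where $y=-\nu^{-1}\mathcal G_zcp$. This pair solves the linearized local problems with data $z^{-1}(Jy,Jp)$. Therefore $(Jy,Jp)$ is nonzero and is an eigenvector for $z$.

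The derivative $L$ of the damped map has the eigenvalue $1+\theta(z-1)$, and its spectrum can accumulate only at $1-\theta$. Split the spectrum along a circle of radius $\alpha\in(1,|1+\theta(z-1)|)$ that avoids it. In suitable equivalent norms, the outer and inner components satisfy $\|Le_o\|\ge\alpha'\|e_o\|$ and $\|Le_\iota\|\le\alpha\|e_\iota\|$ with $\alpha'>\alpha$. Near $\bar{\mathbf x}$, the nonlinear map therefore preserves the cone $\|e_\iota\|\le\|e_o\|$ and multiplies $\|e_o\|$ in it by at least $\alpha$. ∎

## 3 The limit of small overlap

Let $\rho$ be $H/d$ times the surface measure on $\Gamma$, and let $(w,v)_\rho=\int w\bar v\,\mathrm d\rho$. For $\operatorname{Re}\lambda\ge0$, define $w=R_\lambda h\in H_0^1(\Omega)$ by

$$(\nabla w,\nabla v)+\lambda(w,v)_\rho=(h,v)\qquad\forall v\in H_0^1(\Omega). \tag{8}$$

Let $R_\infty$ be the inverse Dirichlet Laplacian on the boxes $\widetilde\Omega_i$. We set

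$$\tau=\frac{2\delta H}{d},\qquad\lambda(z)=\frac2\tau\,\frac{z^2-1}{z^2+1}. \tag{9}$$

For $|z|\ge1$, either $\operatorname{Re}\lambda(z)\ge0$ or $\lambda(z)=\infty$. Let $S_z$ be the identity if $\operatorname{Re}z\ge0$, and multiplication by the checkerboard sign $\pm1$ of the boxes otherwise.

**Lemma 3** (Convergence of the transfer function). *For a fixed non-overlapping decomposition,*

$$\lim_{\delta\to0}\ \sup_{|z|\ge1}\big\|\mathcal G_z-J^*S_zR_{\lambda(z)}S_zJ\big\|_{\mathcal L(X)}=0.$$

*Proof.* Take sequences $\delta\to0$, $|z|\ge1$ and $\|h\|\le1$; we omit their index. It suffices to show that the difference, applied to $h$, tends to zero along a subsequence. We use only three properties of $w=\mathcal G_zh$: the equations $-\Delta w_i=h_i$, the bound (7), and

$$w_i=z^{-1}w_j\ \text{ on }\partial\Omega_i\cap\widetilde\Omega_j\quad\text{if }\widetilde\Omega_i\text{ and }\widetilde\Omega_j\text{ share a face.} \tag{10}$$

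Multiplying $w_i$ and $h_i$ by the sign of box $i$ replaces $z$ with $-z$ in these properties. So we may assume that $\zeta=1/z$ has nonnegative real part.

Along a subsequence, $\zeta$ converges, $\lambda(z)\to\lambda\in\mathbb C\cup\{\infty\}$ and $Jh\rightharpoonup h_*$. By (7) and interior regularity, we may also assume that $Jw\to w_*$ locally uniformly in each box, and that the values of $w_i$ on the faces of $\widetilde\Omega_i$ converge weakly-$*$ in $L^\infty$. Then $\|w-J^*w_*\|\to0$.

Testing (8) with its solution bounds both its gradient and $|\lambda(z)|$ times its squared $L^2(\rho)$-norm. Hence $R_{\lambda(z)}Jh\to R_\lambda h_*$ in $L^2$. It remains to prove that $w_*=R_\lambda h_*$.

Consider an interior face, placed in $\{x_1=0\}$, with local solutions $w^-$ on the left and $w^+$ on the right. For a smooth $\beta$ with compact support in the open face, put

$$U^\pm(x_1)=\int w^\pm(x_1,x')\beta(x')\,\mathrm dx'.$$

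By the differential equation and (7), $U^-$ is bounded in $H^2(-H/2,\delta)$ and $U^+$ in $H^2(-\delta,H/2)$. By (10), $U^-(\delta)=\zeta U^+(\delta)$ and $U^+(-\delta)=\zeta U^-(-\delta)$. We expand these relations at $0$ with remainder $O(\delta^{3/2})$ and take their difference and sum. Since $|1+\zeta|\ge1$, this gives

$$U^+(0)-U^-(0)=O(\delta),\qquad (U^+-U^-)'(0)=\frac{2(1-\zeta)}{\delta(1+\zeta)}\,\frac{U^+(0)+U^-(0)}2+O(\delta^{1/2}).$$

The factor $2(1-\zeta)/(\delta(1+\zeta))$ tends to $\lambda H/d$. This follows from (9) if $\zeta\to1$, and otherwise both limits are infinite. Thus the values on the two sides of $\Gamma$ have a common limit $w_\Gamma\in L^\infty(\Gamma)$.

If $\lambda$ is finite, testing with products of $\beta$ and functions of $x_1$ yields

$$-\Delta w_*=h_*-\lambda w_\Gamma\rho\quad\text{in }\mathcal D'(\Omega\setminus\Sigma).$$

The measure $w_\Gamma\rho$ is the divergence of a bounded field, so the $H_0^1(\Omega)$-solution with this right-hand side is continuous on $\overline\Omega$ [17, Theorem 8.30]. Its difference from $w_*$ is bounded, harmonic outside $\Sigma$, and tends to zero at $\partial\Omega$. The set $\Sigma$ has codimension two and is polar. Polar sets are removable for bounded harmonic functions and may be ignored in their maximum principle [18, Chapter 5]. Hence the difference vanishes. By the convergence of $U^\pm$, the trace of $w_*$ is $w_\Gamma$, so $w_*=R_\lambda h_*$.

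If $\lambda=\infty$, then $w_\Gamma=0$. The odd reflection of $w_*$ across an open face solves a Poisson equation with right-hand side in $L^2$, so $w_*$ tends to zero there. The same maximum principle in each box gives $w_*=R_\infty h_*$. ∎

The case $z=1$ shows that the RASPEN equation is well posed even for the parameters at which RAS will turn out to be unstable.

**Corollary 1** (The RASPEN equation). *Let $\mathcal F=\Phi-I$. For all $s$ and $\nu$ and all sufficiently small $\delta$, there is $C$ with $\|\mathbf x-\mathbf x'\|_\infty\le C\|\mathcal F(\mathbf x)-\mathcal F(\mathbf x')\|_\infty$ on $Z^2$. In particular, $\bar{\mathbf x}$ is the only zero of $\mathcal F$.*

*Proof.* Let $r=(r_1,r_2)=\mathcal F(\mathbf x)-\mathcal F(\mathbf x')$, and let $(y,p)$ be the difference of the local solutions. By (4) and (6), for some function $0\le c\le1$,

$$y=-\nu^{-1}\mathcal G_1cp-E(I-T)^{-1}r_1,\qquad p=\mathcal G_1y-E(I-T)^{-1}r_2 .$$

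Thus $\|p+\nu^{-1}\mathcal G_1^2cp\|\le C\|r\|_\infty$. For small $\delta$, Lemma 3 gives $\nu^{-1}(\mathcal G_1^2h,h)\ge-\frac12\|h\|^2$ for real $h$. Testing with $cp$ yields $\|cp\|\le C\|r\|_\infty$. The same bound follows for $\mathbf x-\mathbf x'=(Jy,Jp)-r$. ∎

## 4 Convergence analysis

### 4.1 The periodic corrector

On $Y=[-\frac12,\frac12]^d$, define

$$\psi(\xi)=\frac1{2d}\Big(|\xi|^2-\frac{d+2}{12}\Big),\qquad\sigma=\frac1{12d}.$$

For a function $\chi$ on $Y$, let $\langle\chi\rangle$ be its mean. Let $\chi_H$ be the function on $\Omega$ obtained by scaling $Y$ onto each box in the first $d$ variables. The function $\psi_H$ is Lipschitz, $\psi$ has mean zero on every face of $Y$, and direct calculation gives

$$-H^2\Delta\psi_H=\rho-1,\qquad\langle|\nabla\psi|^2\rangle=\sigma=-\langle\psi\rangle. \tag{11}$$

Let $c^*=1$ where $\psi>0$ and $c^*=c_\varepsilon$ elsewhere. Then $c\psi\le c^*\psi$ whenever $c_\varepsilon\le c\le1$. The constant in (3) is

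$$m_\varepsilon:=\langle c^*\psi\rangle .$$

**Lemma 4** (The value of $m_\varepsilon$). *We have $m_\varepsilon=\sigma\big(\sqrt{(1+\varepsilon_*)/(1+\varepsilon)}-1\big)$, where*

$$\sqrt{1+\varepsilon_*}=\begin{cases}1&d=1,\\[2pt] \frac\pi9+\frac7{6\sqrt3}&d=2\quad(\varepsilon_*\approx0.0458),\\[2pt] \pi\big(\frac{21}{20}-\frac{5\sqrt{15}}{27}\big)&d=3\quad(\varepsilon_*\approx0.0930).\end{cases}$$

*Proof.* Since $m_\varepsilon=-\sigma+(1+\varepsilon)^{-1/2}\langle\psi_-\rangle$, the formula holds with

$$\sqrt{1+\varepsilon_*}=\frac{\langle\psi_-\rangle}\sigma=\frac32\int_0^{(d+2)/3}V(t)\,\mathrm dt,\qquad V(t)=\big|\{\xi\in Y:4|\xi|^2<t\}\big|.$$

For $t\le1$, $V(t)$ equals $\sqrt t$, $\pi t/4$ and $\pi t^{3/2}/6$ for $d=1,2,3$. For $1\le t\le2$, it equals $\sqrt{t-1}+t(\pi/4-\arctan\sqrt{t-1})$ if $d=2$, and $\pi(9t-4t^{3/2}-3)/12$ if $d=3$. Integration gives the stated values. ∎

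**Lemma 5** (Averaging). *For $q\in W_0^{1,1}(\Omega)$ and $|\chi|\le1$, the three quantities*

$$\int\chi_Hq-\langle\chi\rangle\int q,\qquad\int q\,\mathrm d\rho-\int q,\qquad\int\psi_Hq\,\mathrm d\rho$$

*are bounded in modulus by $CH\|\nabla q\|_{L^1}$, where $C$ depends only on $n$.*

*Proof.* Divide $\Omega$ into cubes of side $H$. Since $q=0$ on $\partial\Omega$, a $\rho$-integral is the sum over the cubes of $H/(2d)$ times the integral over the $2d$ faces normal to the first $d$ axes. On each cube, all three expressions vanish for constant $q$. The Poincaré and trace inequalities in $W^{1,1}$ finish the proof. ∎

### 4.2 Estimates for the limit operator

The next lemma is the central estimate. It is uniform in the frequency $\omega$, and this is what will allow us to treat the nonlinearity globally.

**Lemma 6** (Dissipation). *There is $C$, depending only on $n$, with the following property. For all real $\omega\ne0$ and $h\in L^2(\Omega)$, the function $p=R_{\mathrm i\omega}^2h$ satisfies $\|\nabla p\|\le C\|h\|^{1/4}\|p\|^{3/4}$ and*

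$$\frac{\operatorname{Im}(h,p)}{2\omega}\ge n\pi^2\|p\|^2+H^2\operatorname{Re}(\psi_Hh,p)-CH\|h\|^{1/4}\|p\|^{7/4}-CH^3\|h\|^{5/4}\|p\|^{3/4}. \tag{12}$$

*Proof.* Let $y=R_{\mathrm i\omega}h$. Rescale the boxes to unit width, replacing $(\omega,y,h)$ with $(H^2\omega,H^2y,H^4h)$, and write $\psi$ for the rescaled $\psi_H$. The first Dirichlet eigenvalue becomes $\Lambda_1=n\pi^2H^2$. Normalize $\|p\|=1$, and put $t=\|h\|^{1/2}$ and $D=\operatorname{Im}(h,p)/(2\omega)$. It suffices to prove $\|\nabla p\|\le Ct^{1/2}$ and

$$D\ge(1-t^{1/2})\Lambda_1+\operatorname{Re}(\psi h,p)-Ct^{5/2}. \tag{13}$$

*Step 1: energy identities.* Testing the equations of $y$ and $p$ with $y$ and with $p$ gives

$$\|\nabla y\|^2=\operatorname{Re}(h,y),\qquad\|\nabla p\|^2+\mathrm i\omega(p,p)_\rho=(y,p), \tag{14}$$

$$(h,p)=(\nabla y,\nabla p)+\mathrm i\omega(y,p)_\rho,\qquad\|y\|^2=(\nabla y,\nabla p)-\mathrm i\omega(y,p)_\rho. \tag{15}$$

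Adding the identities (15) and using (14), we find $\|y\|^2\le t^2+2t\|y\|$, a weak form of Kato's inequality for accretive operators [19]. Hence

$$\|y\|\le3t,\qquad\|\nabla p\|\le Ct^{1/2},\qquad\|\nabla y\|\le Ct^{3/2}. \tag{16}$$

Subtracting the identities (15) gives $D=\operatorname{Re}(y,p)_\rho$. By (11) and (14),

$$D=\|\nabla p\|^2+\operatorname{Re}\int\nabla\psi\cdot\nabla(y\overline p),$$

where the bar denotes complex conjugation throughout this proof. Test the equation of $y$ with $\psi p$, and add the conjugate of the equation of $p$ tested with $\psi y$. The interface terms cancel, and we obtain

$$D=\|\nabla p\|^2+\operatorname{Re}(\psi h,p)+(\psi y,y)-2\operatorname{Re}(\psi\nabla y,\nabla p). \tag{17}$$

The last two terms are $O(t^2)$. This proves (13) for $t\ge t_0$, for any fixed $t_0>0$. From now on let $t\le t_0$ with $t_0\le1$ small.

*Step 2: averaging.* By (16), the errors in Lemma 5 for $q=|p|^2$, $y\overline p$ and $|y|^2$ are $O(t^{1/2})$, $O(t^{3/2})$ and $O(t^{5/2})$, respectively. In particular, $(p,p)_\rho=1+O(t^{1/2})\ge\frac12$. The imaginary part of (14) gives $\omega=O(t)$, and then

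$$\operatorname{Im}(y,p)=\omega+O(t^{3/2}),\quad\operatorname{Im}(y,p)_\rho=\omega+O(t^{3/2}),\quad\operatorname{Im}(\psi y,p)=-\sigma\omega+O(t^{3/2}).$$

By (15), $\|y\|^2=\operatorname{Re}(\nabla y,\nabla p)+\omega\operatorname{Im}(y,p)_\rho$. Therefore

$$(\psi y,y)=-\sigma\|y\|^2+O(t^{5/2})=-\sigma\omega^2+O\big(t^{5/2}+t^{3/2}\|\nabla p\|\big). \tag{18}$$

*Step 3: removing the oscillating phase.* Let $v=e^{\mathrm i\omega\psi}p\in H_0^1$, so that $\|v\|=1$. Then

$$\|\nabla v\|^2=\|\nabla p\|^2+2\omega\int\nabla\psi\cdot\operatorname{Im}(\overline p\nabla p)+\omega^2\int|\nabla\psi|^2|p|^2 .$$

The last integral is $\sigma+O(t^{1/2})$. Testing the equation of $p$ with $\psi p$ gives

$$\int\nabla\psi\cdot\operatorname{Im}(\overline p\nabla p)=\operatorname{Im}(\psi y,p)-\omega(\psi p,p)_\rho=-\sigma\omega+O(t^{3/2}).$$

Thus $\|\nabla p\|^2=\|\nabla v\|^2+\sigma\omega^2+O(t^{5/2})$. When this and (18) are inserted in (17), the terms $\sigma\omega^2$ cancel. Since $\|\nabla p\|\le\|\nabla v\|+Ct$, we get

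$$D\ge\|\nabla v\|^2+\operatorname{Re}(\psi h,p)-Ct^{5/2}-Ct^{3/2}\|\nabla v\|.$$

Finally, $Ct^{3/2}\|\nabla v\|\le t^{1/2}\|\nabla v\|^2+C't^{5/2}$ and $\|\nabla v\|^2\ge\Lambda_1$. This proves (13). ∎

For subdomains that are not small compared with $\nu^{1/4}$, we use a different bound.

**Lemma 7** (Large subdomains). *For each $\kappa_0\in(0,1]$ there is $C_*=C_*(n,\kappa_0)$ such that*

$$\|(I+\gamma R_{\mathrm i\omega}^2)^{-1}\gamma R_{\mathrm i\omega}^2\|\le C_*\qquad\text{for all }\omega\in\mathbb R\text{ and }H\gamma^{1/4}\ge\kappa_0.$$

*Proof.* Let $b=\sqrt\gamma$, and let $w=R^\pm h\in H_0^1$ solve $-\Delta w+\mathrm i\omega\rho w\pm\mathrm ibw=h$. Then $R^\pm=(I\pm\mathrm ibR_{\mathrm i\omega})^{-1}R_{\mathrm i\omega}$, so the operator in question is $b^2R^+R^-$. We show that $b\|w\|\le C\|h\|$.

Put $\ell=H/\lceil H\sqrt b\,\rceil$, so that $\kappa_0/2\le\ell\sqrt b\le1$. The function $\phi=\prod_{j\le d}\sin^2(\pi x_j/\ell)$ vanishes on $\Gamma$. Testing with $\phi w$ and taking imaginary parts gives

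$$b(\phi w,w)\le\|h\|\|w\|+C\ell^{-1}\|\nabla w\|\|w\|.$$

Lemma 5, with $\ell$ in place of $H$, gives $2^{-d}\|w\|^2\le(\phi w,w)+C\ell\|\nabla w\|\|w\|$. Since $\|\nabla w\|^2\le\|h\|\|w\|$, we conclude that

$$2^{-d}\|w\|\le\|h\|/b+C\big(\|h\|\|w\|/b\big)^{1/2}.$$

The claim follows from Young's inequality. ∎

### 4.3 Global convergence

For sequences $w=(w^k)_{k\in\mathbb Z}$, we use the transform $\hat w(z)=\sum_kw^kz^{-k}$ on $|z|=1$. Their inner products and norms are those of $\ell^2$. Set

$$(\partial w)^k=\frac{w^k-w^{k-2}}\tau,\qquad(Mw)^k=\frac{w^k+w^{k-2}}2,\qquad\|w\|_\tau^2=\|w\|^2+\|\partial w\|^2 .$$

On the unit circle we write $\lambda(z)=\mathrm i\omega$. By (9),

$$\widehat{\partial w}=\mathrm i\omega\,\widehat{Mw},\qquad|\widehat{\partial w}|=\frac{|\omega|\,|\hat w|}{\sqrt{1+\tau^2\omega^2/4}}\ge\tfrac12\min\{1,|\omega|\}\,|\hat w|. \tag{19}$$

Let $\mathcal K$ and $\mathcal K_0$ be the convolution operators with symbols $\mathcal G_z^2$ and $S_zR_{\mathrm i\omega}^2S_z$. They preserve real sequences. Since convolutions commute with $\partial$, their norms with respect to $\|\cdot\|_\tau$ are bounded by the suprema of their symbols.

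**Lemma 8** (A-priori estimate). *There are $K\ge1$ and $\varepsilon_1$, depending only on $n$, with the following property. Let $\kappa=H\nu^{-1/4}$, and suppose that*

$$(m_\varepsilon+K\kappa)_+\frac{H^2}\nu+K\kappa<n\pi^2\qquad\text{or}\qquad\varepsilon\ge\varepsilon_1. \tag{20}$$

*Then there are $\delta_0,C_0>0$, independent of $\mu$, $f$ and $y_d$, such that*

$$\|p\|_\tau\le C_0\|p+\gamma\mathcal K\mathcal N(p)\|_\tau$$

*for all $\delta<\delta_0$, all $\gamma\in[0,1/\nu]$ and all real $p\in\ell^2(\mathbb Z;X)$.*

*Proof.* Suppose not. Then there are sequences of overlaps $\delta\to0$, of data, of numbers $\gamma$ and of elements $p$ with $\|p\|_\tau=1$ and $\|p+\gamma\mathcal K\mathcal N(p)\|_\tau\to0$. By (4), $\|\mathcal N(p)\|_\tau\le1$. By Lemma 3, we may replace $\mathcal K$ with $J^*\mathcal K_0J$. Hence

$$q:=Jp,\qquad u:=\mathcal N(q),\qquad\tilde q:=-\gamma\mathcal K_0u$$

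satisfy

$$\|q\|_\tau\to1,\qquad\|q-\tilde q\|_\tau\to0. \tag{21}$$

Put $\kappa_\gamma=H\gamma^{1/4}$. In Steps 1–3 we assume that, for a fixed $\eta>0$,

$$(m_\varepsilon+K\kappa_\gamma)H^2\gamma+K\kappa_\gamma\le n\pi^2-\eta. \tag{22}$$

Under the first condition in (20), this holds for all $\gamma\le1/\nu$.

*Step 1: the Popov identity.* For each point of $\Omega$, let $W$ be the antiderivative of the scalar function $\mathcal N$ with $W(0)=0$. Since $\mathcal N$ is 1-Lipschitz, we have $|W(t)|\le t^2/2$, and the trapezoidal rule gives

$$\big|W(q^k)-W(q^{k-2})-\tau(Mu)^k(\partial q)^k\big|\le\tfrac12\tau^2|(\partial q)^k|^2 .$$

After integration over $\Omega$ and summation over $k$, the terms with $W$ cancel. Thus $|(Mu,\partial q)|\le\tau/2$, and (21) gives $(Mu,\partial\tilde q)\to0$.

*Step 2: $\partial q$ tends to zero.* For almost every $z$, put $h_z=-\gamma S_z\widehat{\partial u}$ and $p_z=S_z\widehat{\partial\tilde q}=R_{\mathrm i\omega}^2h_z$. By (19) and Parseval's identity, the mean of $\operatorname{Im}(h_z,p_z)/(2\omega)$ over the circle is $-\frac\gamma2(Mu,\partial\tilde q)=o(1)$.

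We average (12) over the circle and apply Hölder's inequality. Using $\|\partial u\|\le\|\partial q\|$ and (21), we obtain

$$o(1)\ge\big(n\pi^2-C\kappa_\gamma-C\kappa_\gamma H^2\gamma\big)\|\partial q\|^2-H^2\gamma\,(\psi_H\partial u,\partial q). \tag{23}$$

By (4), $\partial u=c\,\partial q$ pointwise with $c_\varepsilon\le c\le1$. Moreover, Lemma 5 and the gradient bound in Lemma 6 give

$$\big((c^*\psi)_Hp_z,p_z\big)\le m_\varepsilon\|p_z\|^2+CH\|h_z\|^{1/4}\|p_z\|^{7/4}.$$

Averaging this in the same way yields

$$(\psi_H\partial u,\partial q)\le\big((c^*\psi)_H\partial q,\partial q\big)\le(m_\varepsilon+C\kappa_\gamma)\|\partial q\|^2+o(1).$$

Here and in (23), $C\ge1$ depends only on $n$. We choose $K=2C$. Then (22) and (23) imply $\eta\|\partial q\|^2\le o(1)$.

*Step 3: $q$ tends to zero.* The operators $R_{\mathrm i\omega}:L^2\to H_0^1$ are uniformly bounded, and $R_{\mathrm i\omega}-R_0=-\mathrm i\omega R_0\rho R_{\mathrm i\omega}$. Hence $\|R_{\mathrm i\omega}^2-R_0^2\|\le C\min\{1,|\omega|\}$. Since $S_zR_0^2S_z\ge0$, (19) gives $(\mathcal K_0u,u)\ge-C\|\partial u\|\|u\|$, and this bound tends to zero by Step 2. Consequently,

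$$\|u\|^2\le(u,q)=-\gamma(u,\mathcal K_0u)+o(1)\le o(1).$$

So $\tilde q$ and $q$ tend to zero in $\ell^2$. Together with Step 2, this contradicts (21).

*Step 4: strong smoothing.* Let $\kappa_0=\sigma/(2K)$, and take $C_*$ from Lemma 7. Choose $\varepsilon_1$ such that $m_\varepsilon\le-\sigma/2$ and $C_*(1+\varepsilon)^{-1/2}\le\frac12$ for all $\varepsilon\ge\varepsilon_1$ and all $d\le n$.

If $\kappa_\gamma\le\kappa_0$ along a subsequence, then (22) holds and Steps 1–3 apply. Otherwise we use Lemma 7 in the identity

$$q=(I+\gamma\mathcal K_0)^{-1}\big[\gamma\mathcal K_0(q-u)+(q-\tilde q)\big].$$

By (4), $\|q-u\|_\tau\le(1+\varepsilon)^{-1/2}\|q\|_\tau$. Also $\|(I+\gamma\mathcal K_0)^{-1}\|\le1+C_*$. Hence $\|q\|_\tau\le\frac12\|q\|_\tau+o(1)$, which again contradicts (21). ∎

**Theorem 1** (Global convergence). *If (20) holds, then there is $\delta_0=\delta_0(n,d,s,\nu,\varepsilon)>0$ such that RAS is globally convergent for all $\delta<\delta_0$ and all $\mu$, $f$ and $y_d$.*

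*Proof.* Fix $\delta<\delta_0$, with $\delta_0$ from Lemma 8. The norms $\|\cdot\|_\tau$ and $\|\cdot\|$ are then equivalent, so Lemma 8 holds in $\ell^2$ with some constant $C_1$.

Let $\mathbf x^0=\bar{\mathbf x}+(a,b)$, and extend the local errors $(y^k,p^k)_{k\ge1}$ by zero for $k\le0$. By (6), for $k\ge1$,

$$y^k=ET^{k-1}a-\nu^{-1}\sum_{l\ge0}(EJ)^lG\mathcal N(p^{k-l}),\qquad p^k=ET^{k-1}b+\sum_{l\ge0}(EJ)^lGy^{k-l}. \tag{24}$$

Thus $p+\nu^{-1}\mathcal K\mathcal N(p)=r$, where $\|r\|\le C\|(a,b)\|_\infty$ by Lemma 1. Before applying Lemma 8 we must show that $p\in\ell^2$. We do so by continuation in $\gamma$, as in [14].

Consider sequences supported on $k\ge1$. The coefficient of $\mathcal K$ at lag zero is $G^2$. By (5), the equation $p+\gamma\mathcal K\mathcal N(p)=r$ therefore has a unique solution, and $p^k$ depends only on $r^1,\dots,r^k$. Call $\gamma\in[0,1/\nu]$ *good* if $r\in\ell^2$ always implies $p\in\ell^2$.

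Let $\Pi_j$ denote truncation to $k\le j$. If $\gamma$ is good, truncating the right-hand side shows that every sequence $p$ satisfies

$$\|\Pi_jp\|\le C_1\|\Pi_j(p+\gamma\mathcal K\mathcal N(p))\|.$$

Since $\|\Pi_j\mathcal K\mathcal N(p)\|\le\|\mathcal K\|\|\Pi_jp\|$, the same inequality holds with constant $2C_1$ for all $\gamma'\in[0,1/\nu]$ with $|\gamma'-\gamma|\le1/(2C_1\|\mathcal K\|)$. These $\gamma'$ are therefore good. As $0$ is good, so is $1/\nu$.

Lemma 8 and (24) now give

$$\sum_{k\ge0}\|\mathbf x^k-\bar{\mathbf x}\|_\infty^2\le C_2\|\mathbf x^0-\bar{\mathbf x}\|_\infty^2,$$

with $C_2$ independent of $\mathbf x^0$. Restarting at $\mathbf x^j$ shows that the tails $A_j=\sum_{k\ge j}\|\mathbf x^k-\bar{\mathbf x}\|_\infty^2$ satisfy $A_j\le C_2(A_j-A_{j+1})$. Hence they decay geometrically. ∎

**Remark 1.** The proof uses no property of $g$ other than (4). The case $\varepsilon=0$ therefore also covers problem (1) with additional box constraints on the control.

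## 5 Instability and the critical weight

### 5.1 A growing mode

**Lemma 9** (A growing mode of the limit problem). *There is $K'$, depending only on $n$, with the following property. If $\kappa=H\nu^{-1/4}$ and*

$$(m_\varepsilon-K'\kappa^2)\frac{H^2}\nu>n\pi^2, \tag{25}$$

*then $I+\nu^{-1}R_{\lambda_0}^2c^*_H$ has a nontrivial kernel for some $\lambda_0$ with $\operatorname{Re}\lambda_0>0$.*

*Proof.* Put $t=\kappa^2$, $\mathbf k=\pi H(1,\dots,1)\in\mathbb R^n$ and $\bar c=\langle c^*\rangle$. Condition (25) reads

$$\zeta_0:=m_\varepsilon-|\mathbf k|^2/t^2>K't.$$

Since $m_\varepsilon\le1$, it implies $t<1/K'$ and $|\mathbf k|\le t$. It also implies $m_\varepsilon>0$, so $\bar c\ge|\{\psi>0\}|>0$.

Rescale the boxes to unit width and extend $\rho$, $\psi$ and $c^*$ periodically. On the torus $\mathbb R^n/\mathbb Z^n$ we look for a $\mathbb C^2$-valued solution of

$$-(\nabla+\mathrm i\mathbf k)^2w+Vw=0,\qquad V=\begin{pmatrix}\Lambda\rho&tc^*\\-t&\Lambda\rho\end{pmatrix},\qquad|\Lambda|<2t. \tag{26}$$

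The map $V:H^1\to H^{-1}$ has norm $O(t)$. Write $w=w_0+w_\perp$, with $w_0$ constant and $\langle w_\perp\rangle=0$. On mean-zero functions, the projected operator in (26) is $-\Delta+O(t)$. For large $K'$ we can therefore eliminate $w_\perp$. This leaves $A(\Lambda)w_0=0$ with the holomorphic $2\times2$ matrix

$$A(\Lambda)=|\mathbf k|^2I+\langle V\rangle-\big\langle\widetilde V(-\Delta)^{-1}\widetilde V\big\rangle+O(t^3),\qquad\widetilde V=V-\langle V\rangle .$$

By (11), $(-\Delta)^{-1}(\rho-1)=\psi+\sigma$. Moreover, $\langle(\rho-1)\psi\rangle=\sigma$ and $\langle(c^*-\bar c)\psi\rangle=m_\varepsilon+\sigma\bar c$. Hence

$$A(\Lambda)=\begin{pmatrix}a&t\bar c-2t\Lambda(m_\varepsilon+\sigma\bar c)\\-t&a\end{pmatrix}+O(t^3),\qquad a=|\mathbf k|^2+\Lambda-\sigma\Lambda^2 .$$

Substitute $\Lambda=\mathrm it\sqrt{\bar c}+t^2\zeta$ with $|\zeta|\le2$. Then

$$a=\mathrm it\sqrt{\bar c}+t^2\big(\zeta+|\mathbf k|^2/t^2+\sigma\bar c\big)+O(t^3),\qquad\det A=2\mathrm i\sqrt{\bar c}\,t^3\big(\zeta-\zeta_0+O(t)\big).$$

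By Rouché's theorem, the determinant has a zero with $|\zeta-\zeta_0|\le Ct$. For $K'\ge C$, this zero satisfies $\operatorname{Re}\Lambda>0$. We obtain a solution $w=(w_1,w_2)$ of (26) with nonzero mean.

Let $\lambda_0=\Lambda/H^2$. The pair

$$(y,p)(x)=e^{\mathrm i\pi(x_1+\dots+x_n)}\big(tH^{-2}w_1,\,w_2\big)(x/H)$$

solves $(-\Delta+\lambda_0\rho)y=-\nu^{-1}c_H^*p$ and $(-\Delta+\lambda_0\rho)p=y$ in $\mathbb R^n$. The coefficients are even in every variable, so

$$\sum_{e\in\{\pm1\}^n}e_1\cdots e_n\,(y,p)(e_1x_1,\dots,e_nx_n)$$

is again a solution. It is odd in each $x_j$ and changes sign under $x_j\mapsto x_j+1$. Hence it vanishes on $\partial\Omega$.

The term with index $e$ has its Fourier frequencies in $\pi e+2\pi s\mathbb Z^n$. These sets are disjoint because $s\ge2$, so the sum is not zero. The restriction of its second component to $\Omega$ is the required element of the kernel. ∎

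### 5.2 Construction of the desired state

**Theorem 2** (Instability). *Assume (25). For every $\mu>0$ and $f\in L^2(\Omega)$, there are $y_d\in L^2(\Omega)$ and $\delta_0>0$ such that the following holds for all $\delta<\delta_0$.*

1. *The derivative $\Phi'(\bar{\mathbf x})$ exists and has an eigenvalue with real part greater than one. Equivalently, the RAS-preconditioned Jacobian $I-\Phi'(\bar{\mathbf x})$ has an eigenvalue in the open left half-plane.*
2. *The solution $\bar{\mathbf x}$ is unstable for RAS with any damping parameter $\theta\in(0,1]$.*

*Proof.* The family $B(\lambda)=I+\nu^{-1}R_\lambda^2c_H^*$ is holomorphic for $\operatorname{Re}\lambda>0$, and $B(\lambda)-I$ is compact. By (5), $B(\lambda)$ is invertible for real $\lambda$. The analytic Fredholm theorem therefore gives a closed disc $\mathcal D$ in the open right half-plane, centered at $\lambda_0$, such that $\|B^{-1}\|\le C_3$ on $\partial\mathcal D$ for some $C_3\ge1$.

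Let $\phi\in C^\infty(\mathbb R^n)$ be positive on the open set $\Omega\cap\{\psi_H>0\}$ and zero elsewhere. As in the test problems of [1], we prescribe the adjoint state and compute the data from it. For $a>0$, set

$$\bar p=a\phi,\qquad\bar y=R_0\big(f-\nu^{-1}g(\bar p)\big),\qquad y_d=\bar y+\Delta\bar p .$$

Then $(\bar y,\bar p)$ solves (2). For all but countably many $a$, the set $\{\bar p=\mu\}$ is null. As $a\to\infty$ through such values, $c=g'(\bar p)$ tends to $c_H^*$ in $L^6$. Since $R_\lambda:L^{3/2}\to L^2$ is uniformly bounded, we can fix $a$ with

$$\nu^{-1}\|R_\lambda^2(c-c_H^*)\|\le1/(8C_3)\quad\text{on }\mathcal D.$$

For $\lambda\in\mathcal D$ and small $\delta$, let

$$z=\Big(\frac{1+\tau\lambda/2}{1-\tau\lambda/2}\Big)^{1/2}=1+\frac{\tau\lambda}2+O(\tau^2).$$

Then $\lambda(z)=\lambda$ and $\operatorname{Re}z>1$. By Lemma 3, for small $\delta$ the holomorphic family $\widetilde B(\lambda)=I+\nu^{-1}\mathcal G_z^2c$ lies within $1/(4C_3)$ of $B(\lambda)\oplus I$ on $X=J^*L^2(\Omega)\oplus\ker J$.

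Suppose that $\widetilde B$ were invertible throughout $\mathcal D$. We have $\|\widetilde B^{-1}\|\le2C_3$ on $\partial\mathcal D$, and the maximum modulus principle would give the same bound at $\lambda_0$. But Lemma 9 provides a unit vector $p$ with $\|\widetilde B(\lambda_0)p\|\le1/(4C_3)$. So $\widetilde B$ is singular somewhere in $\mathcal D$, and Lemma 2 gives both claims. ∎

For $n=d=2$ and $\varepsilon=0$, the optimal control in this example vanishes within distance $H/\sqrt3$ of every subdomain center. Only patches at the subdomain corners remain, and they cover about 7% of $\Omega$.

### 5.3 The critical weight

For fixed $n$, $d$ and $\varepsilon$, let $\nu_*(s)$ be the supremum of all $\nu$ for which the conclusion of Theorem 1 fails. We set $\nu_*(s)=0$ if there is no such $\nu$.

**Corollary 2** (Sharp threshold).

1. *If $0\le\varepsilon<\varepsilon_*$, then, as $s\to\infty$,*
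$$\nu_*(s)=\frac{1+O(s^{-1/2})}{12\,d\,n\,\pi^2s^2}\left(\sqrt{\frac{1+\varepsilon_*}{1+\varepsilon}}-1\right).$$
2. *If $\varepsilon>\varepsilon_*$, then $\nu_*(s)\le(K/|m_\varepsilon|)^4s^{-4}$ for all $s$.*
3. *If $\varepsilon\ge\varepsilon_1$, then $\nu_*(s)=0$ for all $s$.*

*Proof.* *Point 1.* Let $\nu_0=m_\varepsilon H^2/(n\pi^2)>0$. For $\nu\ge\nu_0/2$ we have $\kappa=O(H^{1/2})$. Hence, for a suitable $C$ and small $H$, condition (20) holds for all $\nu\ge\nu_0(1+CH^{1/2})$, while (25) holds for $\nu=\nu_0(1-CH)$. The claim follows from Theorems 1 and 2 and Lemma 4.

*Point 2.* For larger $\nu$ we have $K\kappa\le-m_\varepsilon<1$, so (20) holds.

*Point 3.* This is the second case of (20). ∎

For $n=d=2$ and $\varepsilon=0$, the leading term is about $4.8\cdot10^{-5}s^{-2}$. This is comparable to the weights $10^{-6}$ and $10^{-8}$ used in [1], although we have not proved that the asymptotic formula is accurate for the values $s\le11$ used there.

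The stabilizing effect of smoothing depends on the uniformity of the decomposition. The decomposition-independent convergence that holds for $\mu=0$ is not recovered for any $\varepsilon$.

**Theorem 3** (Unequal strips). *For every $\varepsilon\ge0$ and $\eta>0$, there are a weight $\nu>0$ and a decomposition of $\Omega$ into parallel strips, with widths differing by a factor of at most $1+\eta$, for which the conclusion of Theorem 2 holds.*

*Proof.* Choose $b>0$ with $(1+b)/(1-b)\le1+\eta$ and $b<2/(\pi\sqrt{1+\varepsilon})$. For an integer $L\ge1$, define $\xi_l$ by

$$\xi_l+\frac b{2\pi}\sin(2\pi\xi_l)=\frac lL,\qquad l\in\mathbb Z .$$

Cut $\Omega$ at $x_1=H\xi_l$. The widths differ by a factor of at most $(1+b)/(1-b)$. Let $\rho$ be $H/L$ times the surface measure on the interfaces, and let $\tau=2\delta H/L$. The proofs of Lemmas 1–3 do not use equal widths, so these lemmas hold with $H/d$ replaced by $H/L$.

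After rescaling, $\rho$ is the even, 1-periodic measure with mass $1/L$ at each $\xi_l$. Define the periodic function $\psi$ by $-\psi''=\rho-1$ and $\langle\rho\psi\rangle=0$. Put $\sigma=-\langle\psi\rangle$, and define $c^*$ and $m_\varepsilon$ from $\psi$ as before. Lemma 9 and Theorem 2 use only these relations, evenness and periodicity. They remain valid, with $K'$ depending on $b$ and $L$.

As $L\to\infty$, $\rho$ converges weakly, and hence in $H^{-1}$ of the circle, to $1+b\cos2\pi\xi$. So $\psi$ converges uniformly to $\frac b{4\pi^2}(\cos2\pi\xi-\frac b2)$. Therefore

$$m_\varepsilon=\langle\psi\rangle+\frac{\langle\psi_-\rangle}{\sqrt{1+\varepsilon}}\ge\frac b{4\pi^2}\Big(\frac1{\pi\sqrt{1+\varepsilon}}-\frac b2\Big)-o(1).$$

Fix $L$ such that $m_\varepsilon>0$. Then (25) holds for $\nu=m_\varepsilon H^2/(2n\pi^2)$ and all large $s$. ∎

## 6 Conclusion

The $L^1$-term destroys the unconditional convergence of the classical Schwarz iteration, even when the control problem is strictly convex. On uniform decompositions with cross points, the transition from global convergence to instability occurs at $\nu\sim m_\varepsilon H^2/(n\pi^2)$. The smoothing of [1] removes this transition exactly when $\varepsilon$ reaches $\varepsilon_*$. The RASPEN equation stays uniquely solvable on both sides.

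The results concern a linear state equation at the continuous level. The overlap bound $\delta_0$ comes from a compactness argument and is not explicit. We have not treated a fixed ratio $\delta/H$ as $s\to\infty$, and we do not know whether Point 3 of Corollary 2 holds for every $\varepsilon>\varepsilon_*$.
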